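# BANDED COVARIANCE MODELS WITH AN UNKNOWN LINK: MINIMAX ESTIMATION AND BANDWIDTH SELECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banding methods require a prior decision on whether the covariance matrix $\Sigma$, its inverse, or some other transform is banded. We assume only that $g(\Sigma)$ has bandwidth $K$ for an unknown monotone function $g$, and that the spectrum of $\Sigma$ lies in a fixed compact subinterval of $(0,\infty)$. The link $g$ ranges over a Hölder ball of order $\beta>1$, with derivative bounded away from zero. For $n$ Gaussian observations in dimension $p$ and $2\le K<p$, we prove that the minimax squared operator-norm risk for both $\Sigma$ and $\Sigma^{-1}$ has order
$$\min\Big\{1,\ \frac pn,\ \frac{K+\log p}{n}+\Big(\frac{\sqrt K}{n}\Big)^{4\beta/(4\beta+1)}\Big\}.$$
One estimator attains this rate without knowing $K$ or $g$. It uses $\beta$ and the constants of the class, and it is not computationally efficient. Deterministic banding and tapering reach only the exponent $2\beta/(2\beta+1)$ in high dimension. We also treat parametric links, and select the bandwidth consistently under a separation condition.

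*Key words and phrases:* Banding, bandwidth selection, link function, minimax rate, precision matrix, tapering.

## 1. Introduction

Banding involves two decisions: which matrix to band, and how widely. The second has been studied at length. Bickel and Levina [2008] banded either the covariance matrix or the Cholesky factor of its inverse. Minimax rates were found by Cai et al. [2010] for covariance matrices, and by Hu and Negahban [2017] and Liu and Ren [2020] for precision matrices. Cai and Yuan [2012] and Huang et al. [2026] attained the covariance rate adaptively. For exactly banded matrices, bandwidth estimators were given by Qiu and Chen [2012], An et al. [2014] and Zhu et al. [2025]. The last paper, our starting point, has one criterion for a banded covariance matrix and another for a banded precision matrix. In all this work the first decision is made before the data are seen.

Other transforms are also in use. Chiu et al. [1996] modelled the matrix logarithm, and Zwiernik [2025] studied linear constraints under a general known link. The closest work in aim is Battey [2019], who considered sparsity on a given or estimated scale. Segarra et al. [2017] and De Castro et al. [2017] recovered a graph from an unknown function of its weight matrix. To our knowledge, no minimax rate is available when the link is unknown.

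We study the model in which $g(\Sigma)$ is $K$-banded, with both $g$ and $K$ unknown. Functions of banded matrices are nearly banded [Demko et al., 1984]. For a link of smoothness $\beta$, tapering at width $L$ therefore has bias $(K/L)^\beta$ and variance $(L+\log p)/n$. Our main finding is that, at the same variance, the bias can be reduced to $(K/L^2)^\beta$, and that for $K\ge2$ the resulting rate is optimal.

The reason is that the unknown part of the link acts diagonally in the eigenbasis of the banded matrix. We estimate the entries within distance $L$ of the diagonal directly. The remainder then decouples across spectral windows of width $K/L$. Spending $L$ parameters on each window resolves the link at scale $K/L^2$. The lower bound uses a banded matrix, built from orthogonal polynomials, in which $L$ eigenvalues inside one such window all affect a single direction.

The minimum distance steps follow Yatracos [1985], and the reduction to local submatrices follows Cai et al. [2010]. Section 2 states the results and Section 3 proves them.

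## 2. Estimation of the Covariance Matrix and its Inverse

This section defines the model, treats known and unknown links in turn, and then selects the bandwidth.

### 2.1 The Parameter Space

A matrix is *$k$-banded* if its entries vanish for $|i-j|>k$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Functions act on symmetric matrices through their eigenvalues. Let $\|u\|_\beta$ be the maximum of the sup norms of $u,\dots,u^{(\lceil\beta\rceil-1)}$ and the Hölder constant of order $\beta-\lceil\beta\rceil+1$ of the last derivative.

Fix $\beta>1$, $\kappa>1$ and $M\ge4\kappa$, and put $J=[1/\kappa,\kappa]$. The class of links is
$$\mathcal G=\{g:J\to\mathbb R:\ \|g\|_\beta\le1,\ g'\ge1/M\}.$$
Rescaling a link or changing its sign does not affect bandedness. So $\mathcal G$ covers $x$, $1/x$ and $\log x$ once $M$ is large. For $\mathcal F\subset\mathcal G$, define
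$$\mathcal U_K(\mathcal F)=\{\Sigma:\ \operatorname{spec}(\Sigma)\subset J,\ g(\Sigma)\text{ is $K$-banded for some }g\in\mathcal F\},\qquad \mathcal U_K=\mathcal U_K(\mathcal G).\tag{2.1}$$

**Assumption 2.1.** $\mathbf X_1,\dots,\mathbf X_n\in\mathbb R^p$ are i.i.d. with mean zero and covariance $\Sigma$, and $E\exp(a^\top\mathbf X_1)\le\exp(\nu\,a^\top\Sigma a)$ for all $a$.

An unknown mean can be removed by differencing disjoint pairs of observations. Throughout, $n\ge2$ and $1\le K<p$. Constants $c,C>0$ depend only on $(\beta,\kappa,M,\nu)$. The sample covariance of a group of observations is the average of their $\mathbf X_i\mathbf X_i^\top$. Let $S$ and $S'$ be those of the first $\lfloor n/2\rfloor$ and of the remaining observations.

### 2.2 Known and Parametric Links

Let $\|X\|_{(\ell)}$ be the largest norm of a principal submatrix of $X$ on at most $\ell$ consecutive indices. With the constant $D$ fixed after Lemma 3.3, set
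$$\hat\Sigma_{g,k}=\operatorname*{arg\,min}_{\Sigma'\in\mathcal U_k(\{g\})}\|S-\Sigma'\|_{(2Dk)}.\tag{2.2}$$
Here and below, estimators minimize over a fixed finite subset that is $1/n$-dense in the class. This settles measurability.

Given candidates $\Sigma_1,\dots,\Sigma_H$ computed from the first half of the data, let $v_{bc}$ be a unit eigenvector of $\Sigma_b-\Sigma_c$ for an eigenvalue of largest modulus. We choose the candidate with index
$$\hat a=\operatorname*{arg\,min}_a\ \max_{b,c}|v_{bc}^\top(S'-\Sigma_a)v_{bc}|.\tag{2.3}$$
Suppose that $\mathcal F\subset\mathcal G$ has a finite $\delta$-net in sup norm, contained in $\mathcal F$, of log-cardinality $H_{\mathcal F}(\delta)$. Let $\hat\Sigma_{\mathcal F}$ be chosen by (2.3) among the $\hat\Sigma_{g,k}$, with $g$ in the net and $k\in\mathcal K=\{1,2,4,\dots,2^{\lceil\log_2p\rceil}\}$.

**Theorem 2.1.** *(i) Under Assumption 2.1, uniformly on $\Sigma\in\mathcal U_K(\mathcal F)$,*
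$$E\|\hat\Sigma_{\mathcal F}-\Sigma\|^2\le C\Big\{\frac{K+\log p+H_{\mathcal F}(\delta)}n+\delta^2\Big\}.$$
*(ii) For Gaussian data and each $g\in\mathcal G$, every estimator has maximal squared operator-norm risk at least $c\min\{1,(K+\log p)/n\}$ on $\mathcal U_K(\{g\})$.*

**Remark 2.1.** All known links in $\mathcal G$ thus have the same minimax rate. Now take the Box–Cox links $(x^a-1)/a$, rescaled, with $a$ in a bounded interval. Choosing $\delta=n^{-1/2}$ gives the rate $(K+\log p+\log n)/n$. When $p\ge n$, there is no loss in rate from not knowing whether $\Sigma$, $\Sigma^{-1}$ or $\log\Sigma$ is banded.

### 2.3 An Unknown Link

Define
$$L_k=(nk^{2\beta})^{1/(4\beta+1)},\qquad \psi_k^2=\min\Big\{1,\ \frac pn,\ \frac{k+\log p+L_k}n\Big\}.\tag{2.4}$$
Note that $L_k/n=(k/L_k^2)^{2\beta}=(\sqrt k/n)^{4\beta/(4\beta+1)}$. For a finite set $\mathcal V$ of pairs of vectors in the unit ball, write $|X|_{\mathcal V}=\max_{(a,b)\in\mathcal V}|a^\top Xb|$. The estimator $\hat\Sigma$ is built in three steps.

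1. From the first half of the data, form disjoint groups of sizes $1,2,4,\dots,2^{t_0-1}$, with $t_0$ as large as possible. Let $S^{(1)},\dots,S^{(t_0)}$ be their sample covariances.
2. For each $k\in\mathcal K$, let $m$ be the smallest odd integer with $km\ge L_k$, and start from $\Sigma^{(0)}=I$. Given $\Sigma^{(t-1)}\in\mathcal U_k$ with a link $\tilde g$, let $\mathcal V_t$ be the set that Lemma 3.3 assigns to the matrix $\tilde g(\Sigma^{(t-1)})$, the bandwidth $Dk$ and the integer $m$. Put
$$\Sigma^{(t)}=\operatorname*{arg\,min}_{\Sigma'\in\mathcal U_k}|S^{(t)}-\Sigma'|_{\mathcal V_t}.$$
3. Apply (2.3) to the final iterates for $k\in\mathcal K$, together with $S$ after its eigenvalues are clipped to $J$.

**Theorem 2.2.** *(i) Under Assumption 2.1, $E\|\hat\Sigma-\Sigma\|^2\le C\psi_K^2$ uniformly on $\Sigma\in\mathcal U_K$, for every $1\le K<p$.*

*(ii) For Gaussian data and $2\le K<p$,*
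$$\inf_{\check\Sigma}\sup_{\Sigma\in\mathcal U_K}E\|\check\Sigma-\Sigma\|^2\ge c\psi_K^2 .$$

**Remark 2.2.** The term $L_K/n$ is the price of the unknown link. It is at most $K/n$ exactly when $K\ge n^{1/(2\beta+1)}$. For $K=1$ we prove the upper bound but not a matching lower bound. The estimator involves exhaustive searches, and we make no claim about polynomial-time methods.

### 2.4 Banding and Tapering the Sample Covariance Matrix

Let $S_n$ be the sample covariance of all the data, and let $\circ$ denote the entrywise product.

**Theorem 2.3.** *For Gaussian data and every deterministic $p\times p$ matrix $W$,*
$$\sup_{\Sigma\in\mathcal U_K}E\|W\circ S_n-\Sigma\|^2\ge c\min\{1,\ p/n,\ (K/n)^{2\beta/(2\beta+1)}\}.$$

**Remark 2.3.** For fixed $K$ and $p=n$, the estimator $\hat\Sigma$ does as well as tapering could with twice the smoothness. At $\beta=2$ the two rates are $n^{-8/9}$ and $n^{-4/5}$.

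### 2.5 Selecting the Bandwidth

When the link is free, the identifiable quantity is the *intrinsic bandwidth*, the least $k\ge1$ with $\Sigma\in\mathcal U_k$. Consider the convex program
$$\Gamma_k(\Sigma)=\min\{\|g(\Sigma)-B\|:\ g\in\mathcal G,\ B\text{ symmetric and $k$-banded}\}.$$
Since $\mathcal G$ is compact in sup norm, $\Gamma_k(\Sigma)$ is positive below the intrinsic bandwidth and zero from there on. For nondecreasing thresholds $\lambda_k>0$, let
$$\hat K=\min\{k\ge1:\ \Gamma_k(\hat\Sigma)\le\lambda_k\}.$$

**Theorem 2.4.** *Suppose that Assumption 2.1 holds and that $\Sigma$ has intrinsic bandwidth $K$. Then $P(\hat K>K)\le C\psi_K^2/\lambda_K^2$. If $K=1$ or $\Gamma_{K-1}(\Sigma)>2\lambda_K$, then $P(\hat K\ne K)\le C\psi_K^2/\lambda_K^2$.*

**Remark 2.4.** With $\lambda_k=\psi_k\log(e/\psi_k)$, selection is consistent whenever $K+\log p=o(n)$ and the separation condition holds. We do not claim that this condition is the weakest possible.

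As an example, let $g_0(\Sigma)=aI+bA$, where $g_0\in\mathcal G$ and $A$ has ones on the diagonals $\pm K$ and zeros elsewhere. For any $g\in\mathcal G$ we have $g(\Sigma)=\phi(A)$, with $\phi$ monotone and $|\phi'|\ge|b|/M$. As $\operatorname{tr}A=0$, it follows that $|\operatorname{tr}\{\phi(A)A\}|\ge|b|\operatorname{tr}(A^2)/M$. Hence some entry on the $K$th diagonal of $g(\Sigma)$ has modulus at least $|b|/M$, and $\Gamma_{K-1}(\Sigma)\ge|b|/M$.

### 2.6 The Precision Matrix

For matrices with spectra in $J$, the ratio $\|\Sigma_1^{-1}-\Sigma_2^{-1}\|/\|\Sigma_1-\Sigma_2\|$ lies in $[\kappa^{-2},\kappa^2]$. The estimators of Sections 2.2 and 2.3, and all hypotheses in their lower bounds, have spectra in $J$. This gives the following result.

**Corollary 2.1.** *Theorems 2.1 and 2.2 hold for estimating $\Sigma^{-1}$, with the estimators $\hat\Sigma_{\mathcal F}^{-1}$ and $\hat\Sigma^{-1}$.*

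## 3. Proof of main results

We first collect the standard facts that we use.

**(F1)** Let $\alpha>1$, and let $X,Y$ be symmetric with spectra in a compact interval $I$. Then $\|u(X)-u(Y)\|\le C_{\alpha,I}\|u\|_\alpha\|X-Y\|$. This is Peller's theorem that functions in the Besov class $B^1_{\infty,1}$ are operator Lipschitz [Aleksandrov and Peller, 2016].

**(F2)** Restricted to a subinterval of length $\ell$, the unit ball of $C^\beta[-1,1]$ has an $\varepsilon$-net in sup norm of log-cardinality at most $C\{\ell\varepsilon^{-1/\beta}+\log(2+1/\varepsilon)\}$. This follows from Theorem 2.7.1 of van der Vaart and Wellner [1996], after subtracting a Taylor polynomial and rescaling.

**(F3)** Let $\Sigma_0,\dots,\Sigma_H$, with $H\ge2$, have spectra in $J$ and pairwise operator-norm distances at least $\varepsilon$. Suppose that $n\|\Sigma_j-\Sigma_0\|_F^2\le c_1\log H$ for a small constant $c_1$. Then, for Gaussian data, every estimator has squared risk at least $c\varepsilon^2$ at some $\Sigma_j$. Also, for $d\ge8$, the cube $\{0,1\}^d$ contains $0$ and at least $2^{d/8}$ further points, all at Hamming distance at least $d/8$ from each other. See Theorem 2.5 and Lemma 2.9 of Tsybakov [2009].

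A block tridiagonal matrix has norm at most three times the largest norm of a block. Hence
$$\|X\|\le3\|X\|_{(2b)}\quad\text{if $X$ is $b$-banded, } b\ge1.\tag{3.1}$$
Using $1/4$-nets of spheres, we obtain a set $\mathcal N_\ell$ of at most $p9^\ell$ pairs $(a,a)$ such that
$$\|X\|_{(\ell)}\le2|X|_{\mathcal N_\ell}\quad\text{for symmetric }X.\tag{3.2}$$
For $g,\tilde g\in\mathcal G$, the functions $g^{-1}$ and $g\circ\tilde g^{-1}$ have bounded $C^\beta$ norms. We extend them to $[-1,1]$ by their Taylor polynomials at the endpoints, which keeps these norms bounded.

**Lemma 3.1.** *Suppose that Assumption 2.1 holds and $\operatorname{spec}(\Sigma)\subset J$.*

*(i) If $\bar S$ is the sample covariance of $n'$ observations and $\mathcal V$ is fixed, then $E\min\{1,|\bar S-\Sigma|_{\mathcal V}^2\}\le C\log(2|\mathcal V|)/n'$.*

*(ii) If the candidates in (2.3) have spectra in $J$, then*
$$E\|\Sigma_{\hat a}-\Sigma\|^2\le C\min_aE\|\Sigma_a-\Sigma\|^2+C\log(2H)/n .$$

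*Proof.* The product $(a^\top\mathbf X_1)(b^\top\mathbf X_1)$ is sub-exponential. Bernstein's inequality gives $P(|\bar S-\Sigma|_{\mathcal V}>t)\le2|\mathcal V|e^{-cn't^2}$ for $t\le1$. Integrating proves (i).

For (ii), let $\mathcal V=\{(v_{bc},v_{bc})\}$. For every $a$,
$$\|\Sigma_{\hat a}-\Sigma_a\|=|\Sigma_{\hat a}-\Sigma_a|_{\mathcal V}\le2|S'-\Sigma_a|_{\mathcal V}\le2|S'-\Sigma|_{\mathcal V}+2\|\Sigma_a-\Sigma\|.$$
The error never exceeds $\kappa$, so (i), applied conditionally on the first half of the data, completes the proof. □

The next lemma shows that, seen from any one of its members, $\mathcal U_K$ is nearly contained in a linear model.

**Lemma 3.2.** *For every $\eta>0$ there are constants $D,R\ge1$, not depending on $K$ or $p$, with the following property. Let $\Sigma,\tilde\Sigma\in\mathcal U_K$ have links $g,\tilde g$, and put $\tilde A=\tilde g(\tilde\Sigma)$. Then*
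$$\Sigma-\tilde\Sigma=B+h(\tilde A)+E,$$
*where $B$ is symmetric and $DK$-banded, $\|h\|_\beta\le R$ on $[-1,1]$, and $\|E\|\le\eta\|\Sigma-\tilde\Sigma\|$. If $g=\tilde g$, one can take $h=0$.*

*Proof.* Put $\Delta=\Sigma-\tilde\Sigma$, $f=g^{-1}$, $\phi=g\circ\tilde g^{-1}$, $A=g(\Sigma)$ and $G=g(\tilde\Sigma)=\phi(\tilde A)$. Then $\Delta=f(A)-f(G)$, and (F1) gives $\|A-G\|\le C\|\Delta\|$.

Fix $1<\alpha<\min(\beta,2)$. A bounded subset of $C^\beta[-1,1]$ is relatively compact in $C^\alpha$, and its members are $C^\alpha$-limits of polynomials. By (F1), there is therefore a polynomial $P(x)=\sum_lc_lx^l$, from a finite set depending only on $\eta$, such that
$$\|\Delta-\{P(A)-P(G)\}\|\le\tfrac\eta2\|\Delta\|.$$
If $g=\tilde g$, then $G=\tilde A$ is $K$-banded and we take $B=P(A)-P(G)$.

In general, use the identity
$$P(A)-P(G)=\sum_{a,b\ge0}c_{a+b+1}A^a(A-G)G^b.\tag{3.3}$$
Given $0<\varepsilon<1$, choose a polynomial $q$, from a finite set depending only on $\varepsilon$, with $\sup|q-\phi|\le\varepsilon$.

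Suppose first that $\|\Delta\|\le\varepsilon$. Then both $A$ and $G$ are within $C\varepsilon$ of $q(\tilde A)$. Replacing $A^a$ and $G^b$ in (3.3) by powers of $q(\tilde A)$ changes the sum by at most $C_\eta\varepsilon\|\Delta\|$. Fix $\varepsilon$ so that $C_\eta\varepsilon\le\eta/2$. The modified sum equals $B+h(\tilde A)$, where
$$B=\sum_{a,b}c_{a+b+1}\,q(\tilde A)^aA\,q(\tilde A)^b,\qquad h=-(P'\circ q)\,\phi .$$
As $P$ and $q$ range over finite sets, $B$ and $h$ have the stated properties.

If instead $\|\Delta\|>\varepsilon$, approximate $g^{-1}$ and $\tilde g^{-1}$ uniformly within $\eta\varepsilon/2$ by polynomials $P_1,P_2$ of bounded degree. Take $B=P_1(A)-P_2(\tilde A)$ and $h=0$. □

The following lemma is the source of the exponent in Theorem 2.2.

**Lemma 3.3.** *Let $A$ be symmetric and $k$-banded, with $k\ge1$ and $\|A\|\le1$, and let $m$ be an odd positive integer. There is a set $\mathcal V$, depending only on $(A,k,m,\beta)$, with $\log|\mathcal V|\le C(km+\log p)$ and the following property. For every symmetric $k$-banded $B$ and every $h\in C^\beta[-1,1]$, the matrix $Z=B+h(A)$ satisfies*
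$$\|Z\|\le C_0\big\{|Z|_{\mathcal V}+\|h\|_\beta\,(km^2)^{-\beta}\big\},$$
*where $C_0$ depends only on $\beta$.*

*Proof.* By homogeneity it suffices to prove $\|Z\|\le C_0(|Z|_{\mathcal V}+\delta)$ when $\|h\|_\beta\le1$, where $\delta=(km^2)^{-\beta}$. Put
$$r=\lfloor\beta\rfloor+1,\qquad L=rkm,\qquad \zeta=\|Z\|_{(12L)}.$$

Fix a smooth even function $\tau$ that equals one on $[-1,1]$ and vanishes outside $(-2,2)$. Write $\tau(x)=\int e^{i\theta x}\omega(\theta)\,d\theta$, with $\omega$ a Schwartz function. For symmetric $\Lambda$, define
$$\mathcal T_\Lambda X=\int e^{i\theta\Lambda}Xe^{-i\theta\Lambda}\omega(\theta)\,d\theta .$$
In an eigenbasis of $\Lambda$, this multiplies each entry by $\tau$ evaluated at the difference of the two eigenvalues. The integral formula shows that
$$\|\mathcal T_\Lambda X\|\le C\|X\|,\qquad\|\mathcal T_\Lambda X-X\|\le C\|[\Lambda,X]\|,\tag{3.4}$$
where $[\cdot,\cdot]$ is the commutator. Let $\mathcal T=\mathcal T_{\Lambda_0}$ with $\Lambda_0=\operatorname{diag}(1,\dots,p)/L$. It fixes $L$-banded matrices, and its values are $2L$-banded. By (3.1) and (3.4),
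$$\|\mathcal TX\|\le C\|X\|_{(4L)}.\tag{3.5}$$

*Step 1: the far part of $Z$ nearly commutes with $A$.* The map $\theta\mapsto e^{i\theta L\Lambda_0}Ae^{-i\theta L\Lambda_0}$ is a trigonometric polynomial of degree $k$. Bernstein's inequality for such polynomials gives $\|e^{i\theta\Lambda_0}Ae^{-i\theta\Lambda_0}-A\|\le|\theta|k/L$. Integrating, we get for every $X$
$$\|\mathcal T[A,X]-[A,\mathcal TX]\|\le C\|X\|/m.$$
The left side involves only the entries of $X$ with $|i-j|\le3L$. So for $X=Z$ we may replace $Z$ by $\mathcal T_{\Lambda_0/3}Z$, whose norm is at most $C\zeta$.

Now $[A,Z]=[A,B]$ is $2k$-banded, so $\mathcal T$ fixes it. Hence $Y=Z-\mathcal TZ$ satisfies $\|[A,Y]\|\le C\zeta/m$.

*Step 2: reduction to one spectral window.* Let $Y'=\mathcal T_{mA}Y$. By Step 1, (3.4) and (3.5), $\|Z-Y'\|\le C\zeta$. For $0\le j\le m$, put $x_j=-1+2j/m$, and let $\Pi_j$ be the spectral projection of $A$ on $[x_j,x_j+2/m)$. The matrix $Y'$ is block tridiagonal with respect to these projections. Therefore
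$$\|Z\|\le3\max_j\|Z\Pi_j\|+C\zeta .$$

With $T_m$ the Chebyshev polynomial, define
$$\chi_j(x)=\{T_m(y)/(my)\}^r,\qquad y=(x-x_j)/2 .$$
Since $m$ is odd, $\chi_j$ is a polynomial of degree $r(m-1)$, and $|T_m(\sin\vartheta)|=|\sin m\vartheta|$. It follows that $|\chi_j(x)|\le\min\{1,(m|y|)^{-r}\}$ on $[-1,1]$, and that $|\chi_j(x)|\ge(2/\pi)^r$ when $|x-x_j|\le2/m$. Thus
$$\|Z\|\le C\max_j\|Z\chi_j(A)\|+C\zeta.\tag{3.6}$$

*Step 3: removing $B$.* The matrix $\chi_j(A)$ is $L$-banded with norm at most one. So (3.5) gives $\|\mathcal T\{Z\chi_j(A)\}\|\le C\|Z\|_{(6L)}\le C\zeta$. The matrix $B\chi_j(A)$ is also $L$-banded, so $\mathcal Q=\mathrm{Id}-\mathcal T$ annihilates it. Consequently
$$\|Z\chi_j(A)-\mathcal Q\{(h\chi_j)(A)\}\|\le C\zeta.\tag{3.7}$$

*Step 4: the test vectors.* For $0\le l\le\lceil\log_2m\rceil$, let $I_l=\{x\in[-1,1]:|x-x_j|\le2^{l+1}/m\}$, and let $I_{-1}=\emptyset$. On $I_l\setminus I_{l-1}$ we have $|\chi_j|\le2^{(1-l)r}$. To approximate $h\chi_j$ uniformly within $\delta$, it is enough to approximate $h$ on each $I_l$ within $\delta2^{(l-1)r}$. By (F2), the set $\{h\chi_j:\|h\|_\beta\le1\}$ has a $\delta$-net $\mathcal H_j$ with
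$$\log|\mathcal H_j|\le C\frac{\delta^{-1/\beta}}m\sum_{l\ge0}2^{l(1-r/\beta)}+C(1+\log m)\{1+\log(km)\}\le Ckm .$$
Here we used $r>\beta$ and $\delta^{-1/\beta}=km^2$.

For $u\in\mathcal H_j$, choose unit vectors $a_u,b_u$ with $a_u^\top\mathcal Q\{u(A)\}b_u=\|\mathcal Q\{u(A)\}\|$. Let $\mathcal V$ consist of $\mathcal N_{12L}$ and all pairs $(a_u,\chi_j(A)b_u)$. Its cardinality is as claimed.

Take $u\in\mathcal H_j$ within $\delta$ of $h\chi_j$. By (3.7), $Z\chi_j(A)$ is within $C(\zeta+\delta)$ of $\mathcal Q\{u(A)\}$. Hence
$$\|Z\chi_j(A)\|\le|a_u^\top Z\chi_j(A)b_u|+C(\zeta+\delta).$$
Since $\zeta\le2|Z|_{\mathcal V}$ by (3.2), the lemma follows from (3.6). □

From now on, $\eta=1/\{9(C_0+1)\}$, and $D$ and $R$ are the corresponding constants of Lemma 3.2.

### 3.1 The Proof of Theorem 2.1

*Proof.* (i) If $\Sigma_1,\Sigma_2\in\mathcal U_k(\{g\})$, Lemma 3.2 gives $\Sigma_1-\Sigma_2=B+E$. By (3.1), $\|\Sigma_1-\Sigma_2\|\le3\|\Sigma_1-\Sigma_2\|_{(2Dk)}+4\|E\|$. As $\eta<1/8$,
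$$\|\Sigma_1-\Sigma_2\|\le6\|\Sigma_1-\Sigma_2\|_{(2Dk)}.\tag{3.8}$$

Let $g_0$ be a link of $\Sigma$ and $A=g_0(\Sigma)$. Choose $g$ in the net within $\delta$ of $g_0$, and $k\in\mathcal K$ with $K\le k\le2K$. Write $g(J)=[z-\ell,z+\ell]$. The matrix
$$A'=zI+\frac{\ell}{\ell+\delta}(A-zI)$$
is $K$-banded, has spectrum in $g(J)$, and is within $2\delta$ of $g(\Sigma)$. By (F1), $\Sigma'=g^{-1}(A')\in\mathcal U_k(\{g\})$ is within $C\delta$ of $\Sigma$. Then (2.2) and (3.8) give
$$\|\hat\Sigma_{g,k}-\Sigma\|\le C\{\|S-\Sigma\|_{(2Dk)}+\delta+1/n\}.$$
The left side is at most $\kappa$. Now (3.2) and both parts of Lemma 3.1 prove (i).

(ii) If $\operatorname{spec}(\Sigma)\subset J$ and $\Sigma$ is block diagonal with consecutive blocks of size at most $K+1$, then $\Sigma\in\mathcal U_K(\{g\})$ for every $g$. Apply (F3) to $I$ and the matrices $I+\varepsilon e_ie_i^\top$, $1\le i\le p$, with $\varepsilon^2=c\min\{1,(\log p)/n\}$. This gives the term $(\log p)/n$, and suffices when $K<8$.

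For $K\ge8$, apply (F3) to $I+\varepsilon(e_1v_\xi^\top+v_\xi e_1^\top)$. Here $v_\xi=K^{-1/2}(0,\xi,0,\dots,0)^\top$, the vector $\xi$ runs through the separated subset of $\{0,1\}^K$, and $\varepsilon^2=c\min\{1,K/n\}$. □

### 3.2 The Proof of Theorem 2.2(i)

*Proof.* Fix $k\in\mathcal K$ with $K\le k\le2K$, and put $\epsilon_t=\|\Sigma^{(t)}-\Sigma\|$. The choice of $m$ gives $km\le L_k+2k$. It also gives $\delta^2\le L_k/n$ for $\delta=(Dkm^2)^{-\beta}$.

Apply Lemma 3.2 with $\tilde\Sigma=\Sigma^{(t-1)}$, once to $\Sigma^{(t)}$ and once to $\Sigma$, and subtract. We obtain
$$\Sigma^{(t)}-\Sigma=Z+E,\qquad Z=B+h(\tilde A),$$
where $B$ is $Dk$-banded, $\|h\|_\beta\le2R$ and $\|E\|\le\eta(\epsilon_t+2\epsilon_{t-1})$. By the definition of $\Sigma^{(t)}$,
$$|Z|_{\mathcal V_t}\le2|S^{(t)}-\Sigma|_{\mathcal V_t}+1/n+\|E\|.$$
Lemma 3.3 therefore yields
$$\epsilon_t\le C\{|S^{(t)}-\Sigma|_{\mathcal V_t}+\delta+1/n\}+\tfrac19(\epsilon_t+2\epsilon_{t-1}).$$
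Since $\epsilon_t\le\kappa$, it follows that
$$\epsilon_t\le\tfrac14\epsilon_{t-1}+C\min\{1,|S^{(t)}-\Sigma|_{\mathcal V_t}\}+C(\delta+1/n).$$

The set $\mathcal V_t$ depends only on the earlier groups. Put $\Theta=k+\log p+L_k$. Lemma 3.1(i) gives
$$(E\epsilon_t^2)^{1/2}\le\tfrac14(E\epsilon_{t-1}^2)^{1/2}+C(\Theta/2^t)^{1/2}.$$
As $2^{t_0}\ge n/4$, iteration gives
$$(E\epsilon_{t_0}^2)^{1/2}\le4^{-t_0}\kappa+C(\Theta/n)^{1/2}\sum_{j\ge0}4^{-j}2^{j/2}\le C(\Theta/n)^{1/2}.$$

The clipped version of $S$ has error at most $\min\{\kappa,2\|S-\Sigma\|\}$. By (3.2) and Lemma 3.1(i), its squared risk is at most $Cp/n$. There are at most $\log_2p+3$ candidates, and every error is at most $\kappa$. Lemma 3.1(ii) completes the proof. □

### 3.3 The Proof of Theorem 2.2(ii)

*Proof.* In view of Theorem 2.1(ii), it suffices to prove the lower bound $c\ell/n$ when $\ell=\min(L_K,p/3)\ge16K$. Put
$$m=\lfloor\ell/(K-1)\rfloor,\qquad d=(K-1)m,\qquad N=2m,\qquad s=\frac1{2Nd}.$$
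Then $\ell/2\le d\le\ell$, $N+d\le p$, and $s\ge K/(8d^2)$.

*Step 1: a banded matrix.* Let $\mu_0$ put mass $1/N$ on each zero of $T_N$. These zeros have modulus at least $1/N$, because $N$ is even. The polynomials $1,\sqrt2T_1,\dots,\sqrt2T_{N-1}$ are orthonormal in $L^2(\mu_0)$. Hence
$$q(x)^2\le2N\|q\|^2_{L^2(\mu_0)}\quad\text{if }\deg q<N,\ |x|\le1.\tag{3.9}$$
Obtain $\mu$ by adding mass $1/(dN)$ at each point $a_j=js$, $1\le j\le d$. Let $A$ be multiplication by $x$ on $L^2(\mu)$, a space of dimension $N+d$. The normalized indicator $z_j$ of $a_j$ is a unit eigenvector of $A$. Define
$$V_t=\{q:\deg q<t\}+\operatorname{span}\{z_j:\ j\le(K-1)(t-m)_+\},\qquad0\le t\le N.$$
Then $V_N=L^2(\mu)$ and $AV_t\subset V_t+\operatorname{span}(x^t)$.

Construct an orthonormal basis by Gram–Schmidt. At stage $t$, take $x^{t-1}$ first and then the $z_j$ that enter $V_t$. Call the basis vectors from this stage block $t$. Each block has at most $K$ vectors. The image under $A$ of a vector in block $t$ involves no basis vector beyond the first one of block $t+1$. So $A$ is $K$-banded in this basis, which we use as coordinates. We pad $A$ with zeros to size $p\times p$.

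*Step 2: the eigenvectors $z_j$ are nearly confined to one block.* Suppose that $z_j$ enters at stage $t$, and let $w_j$ be its projection on $V_{t-1}$. Then $z_j-w_j$ lies in the span of block $t$. Any $v\in V_{t-1}$ agrees with a polynomial of degree less than $N$ on the support of $\mu_0$ and at $a_j$. By (3.9),
$$\langle v,z_j\rangle^2=\frac{v(a_j)^2}{dN}\le\frac2d\|v\|^2,\qquad\text{so that}\qquad\|w_j\|^2\le\frac2d.\tag{3.10}$$

All the $z_j$ nevertheless overlap with one vector of $V_m$. Let $m'=\lceil m/2\rceil$ and $q=\sum_{l=0}^{m'-1}(-1)^lT_{2l}$. Then $q(\sin\vartheta)=\sum_l\cos(2l\vartheta)$. As $a_j\le1/(2N)$, we have $m'\cos(\pi/8)\le q(a_j)\le m'$. Also $\|q\|^2_{L^2(\mu)}\le m'+m'^2/N\le2m'$. The unit vector $v_0=q/\|q\|_{L^2(\mu)}\in V_m$ therefore satisfies
$$\langle v_0,z_j\rangle^2\ge\frac1{10d}\quad\text{for all }j.\tag{3.11}$$

*Step 3: perturbing the link.* Fix a smooth function $b$ supported in $(-1/2,1/2)$ with $b(0)=1$. Put $\delta=c_0(d/n)^{1/2}$, where $c_0$ is a small constant. Since $d\le L_K$, we have $\delta\le c_0(K/d^2)^\beta\le c_0(8s)^\beta$. For $\xi\in\{0,1\}^d$, let
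$$h_\xi(x)=\delta\sum_j\xi_j\,b\{(x-a_j)/s\}.$$
Then $\|h_\xi\|_\beta\le Cc_0$, and $h_\xi$ vanishes at $0$ and at the zeros of $T_N$. Hence $h_\xi(A)=\delta\sum_j\xi_jz_jz_j^\top=B_\xi+F_\xi$, where
$$B_\xi=\delta\sum_j\xi_j(z_j-w_j)(z_j-w_j)^\top,\qquad F_\xi=\delta\sum_j\xi_j(z_jw_j^\top+w_jz_j^\top-w_jw_j^\top).$$
The matrix $B_\xi$ is block diagonal, hence $K$-banded, and $B_\xi v_0=0$. The $z_j$ are orthonormal, so (3.10) gives $\|F_\xi\|_F\le(2\sqrt2+2)\delta\le5\delta$. If $\xi$ and $\xi'$ differ in at least $d/8$ places, then (3.11) gives
$$\|F_\xi-F_{\xi'}\|\ge\|\{h_\xi(A)-h_{\xi'}(A)\}v_0\|\ge\delta/9.\tag{3.12}$$

*Step 4: the hypotheses.* Let $\gamma=(1-1/\kappa)/2$ and $\Sigma_0=I+\gamma A$. Put $\phi_\xi(x)=x-h_\xi\{(x-1)/\gamma\}$. For small $c_0$, this is an increasing bijection of $\mathbb R$, the link $\phi_\xi/(2\kappa)$ belongs to $\mathcal G$, and $\phi_\xi^{-1}-\mathrm{id}$ has Lipschitz constant at most $1/200$. Define
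$$\Sigma_\xi=\phi_\xi^{-1}(\Sigma_0-B_\xi)=\phi_\xi^{-1}\{\phi_\xi(\Sigma_0)+F_\xi\}.$$
A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. To see this, expand in the two eigenbases. Therefore
$$\Sigma_\xi=\Sigma_0+F_\xi+E_\xi,\qquad\|E_\xi\|_F\le\delta/40.$$
In particular $\|\Sigma_\xi-\Sigma_0\|_F\le6\delta\le\gamma$ for small $c_0$, so $\operatorname{spec}(\Sigma_\xi)\subset J$. As $\phi_\xi(\Sigma_\xi)=\Sigma_0-B_\xi$ is $K$-banded, $\Sigma_\xi\in\mathcal U_K$.

On the separated subset of $\{0,1\}^d$ in (F3), the $\Sigma_\xi$ are at least $\delta/18$ apart by (3.12). Moreover $n\|\Sigma_\xi-\Sigma_0\|_F^2\le36c_0^2d$. For small $c_0$, (F3) gives the lower bound $c\delta^2$, which has order $\ell/n$. □

### 3.4 The Proof of Theorem 2.3

*Proof.* Let $\rho^2$ be the maximal risk. At $\Sigma=I$ each entry of $S_n$ has variance at least $1/n$. So $\sum_jW_{ij}^2\le n\rho^2$ for every $i$.

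Let $b=\lceil K/2\rceil$, and let $m$ be odd with $bm\le p$. Let $H$ be the $m\times m$ matrix with $1/2$ on the diagonals $\pm1$ and zeros elsewhere. Let $\Pi$ be the $b\times b$ matrix with all entries $1/b$. Put $A=H\otimes\Pi+I\otimes(I-\Pi)$, padded with an identity block. Then $A$ is $K$-banded and $\|A\|\le1$. Zero is a simple eigenvalue of $A$, and all others have modulus at least $1/m$. The unit null vector $v$ has $\ell=b(m+1)/2$ nonzero entries, all of the same modulus.

With $\gamma$ as in Section 3.3, let $\Sigma_0=I+\gamma A$ and $\Sigma_1=\Sigma_0+\delta vv^\top$, where $\delta=c_0m^{-\beta}$. Let $u$ be a rescaled smooth bump of half-width $\gamma/(2m)$, centred at $1+\delta$ and equal to $\delta$ there. For small $c_0$, the link $(x-u(x))/(2\kappa)$ belongs to $\mathcal G$ and maps $\Sigma_1$ to $\Sigma_0/(2\kappa)$. Thus $\Sigma_0,\Sigma_1\in\mathcal U_K$.

By Jensen's inequality, the bias at each of them has norm at most $\rho$. Subtracting the two biases and using the Cauchy–Schwarz inequality,
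$$2\rho\ge\delta\{1-v^\top(W\circ vv^\top)v\}\ge\delta\{1-\rho(n/\ell)^{1/2}\}.$$
Hence $\rho^2\ge c\min\{m^{-2\beta},Km/n\}$. If $K\ge n$, take $m=1$. Otherwise take the largest odd $m\le\min\{(n/K)^{1/(2\beta+1)},p/b\}$. □

### 3.5 The Proof of Theorem 2.4

*Proof.* By (F1), $|\Gamma_k(\hat\Sigma)-\Gamma_k(\Sigma)|\le C\|\hat\Sigma-\Sigma\|$ for all $k$. By Theorem 2.2(i) and Markov's inequality, this bound is at most $\lambda_K$ outside an event of probability $C\psi_K^2/\lambda_K^2$.

Outside that event $\Gamma_K(\hat\Sigma)\le\lambda_K$, so $\hat K\le K$. Under the separation condition, every $1\le k<K$ satisfies
$$\Gamma_k(\hat\Sigma)\ge\Gamma_{K-1}(\Sigma)-\lambda_K>\lambda_K\ge\lambda_k .$$
Hence $\hat K=K$. □
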